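# One tangent blunts Bayes: a short proof of the hardness theorem for adversarial training

Claude

*Autonomous unpublished manuscript*

## Abstract

Cranko, Menon, Nock, Ong, Shi and Walder (2019) showed that the adversarial loss of a class of classifiers, under a proper loss, is at least the Bayes risk of a fair coin minus a term that generalizes integral probability metrics. Their proof goes through the integral representation of proper losses and Legendre duality.

We give a proof of a few lines from the definition of properness. Its only analytic ingredient is that a derivative vanishes at an interior minimum. It covers every link and every class prior, and needs no second derivative. It also exhibits a case of equality, which identifies the sign convention that the original statement requires.

## 1 Introduction

In adversarial training (Madry et al., 2018), a learner picks a classifier $h\in\mathcal H$ and pays for the worst modification $a\in\mathcal A$ of each input. Cranko et al. (2019) asked when such an adversary can keep the learner close to the Bayes risk $\ell^\circ$ of a fair coin. Their main result, the *hardness theorem*, is the bound

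$$
\boxed{\;\inf_{h\in\mathcal H}\mathbb E\Big[\sup_{a\in\mathcal A}\ell_\psi(\mathsf Y,h\circ a(\mathsf X))\Big]\;\ge\;\Big(\ell^\circ-\frac12\inf_{a\in\mathcal A}\beta_a\Big)_+\;}\tag{1}
$$

for a proper loss $\ell$ with link $\psi$. Here $\beta_a$ measures how well $\mathcal H$ still separates the two classes after $a$ has acted.

**Our main contribution** (Section 4) is an elementary proof of (1). The risk of a fixed prediction is an affine function of the probability of the positive label. Properness makes this line tangent to the Bayes risk curve, and

> the hardness theorem says that, at $1/2$, the line lies above the curve.

The complete argument is in Appendix A and invokes no result about proper losses.

**As a by-product** (Section 5), we recover the optimal transport criterion that Cranko et al. derive from (1), with a corrected constant that is best possible.

## 2 Related work

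The only earlier proof of (1) that we know is that of Cranko et al. (2019). It starts from the differential characterization of proper losses (Shuford et al., 1966) and the integral representation of the partial losses (Reid and Williamson, 2010). It integrates by parts once for each label, passes to the canonical link, and rewrites the loss with the Legendre conjugate of the negative Bayes risk. Two uses of the Fenchel–Young inequality, together with Jensen's inequality, then give a pointwise bound that is averaged. We keep their plan of averaging a pointwise bound, and our bound (5) is theirs up to normalization. The simplification is that none of the steps just listed is needed to reach it.

The two ideas we use instead are classical. The tangency goes back to Savage (1971); see also Reid and Williamson (2010, Section 3). We need only the slope of the tangent, which we derive in one sentence. Splitting a loss into a label-free part and a part that is odd in the label is the factorization that Patrini et al. (2016) use for margin losses and weak supervision. For (1), the point is that the label-free part is at least $\ell^\circ$ by the definition of $\ell^\circ$.

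Integral probability metrics (IPMs) were identified with optimal risks of linear losses by Sriperumbudur et al. (2009). They are also known to dominate $f$-divergences restricted to a function class (see Birrell et al., 2022), a comparison of the same kind as (1). Later lower bounds on adversarial risk use transport duality and concern the class of all measurable classifiers (Bhagoji et al., 2019; García Trillos and García Trillos, 2025), whereas (1) depends on $\mathcal H$.

## 3 Definitions and notations

The setting is that of Cranko et al. (2019). We write $\inf$ and $\sup$ so that no extremum has to be attained, and $x_+=\max\{0,x\}$.

▷ *Proper losses.* A loss is a map $\ell:\{-1,1\}\times[0,1]\to(-\infty,+\infty]$ that is finite on estimates $c\in(0,1)$. With $0\cdot\infty=0$, its conditional risk and conditional Bayes risk are

$$
L(p,c)=p\,\ell(1,c)+(1-p)\,\ell(-1,c),\qquad \underline L(p)=\inf_c L(p,c).
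$$

The loss is *proper* if $L(p,p)=\underline L(p)$ for all $p$. We put $\ell^\circ=\underline L(1/2)$. Cranko et al. take $\ell$ twice differentiable. We assume only that $\underline L$ is differentiable on $(0,1)$.

▷ *Links.* An invertible link $\psi$ turns a real prediction $v$ into an estimate $\psi^{-1}(v)$. Set

$$
\ell_\psi(y,v)=\ell(y,\psi^{-1}(v)),\qquad g=(-\underline L')\circ\psi^{-1}.
$$

The link is *canonical* if $g=\mathrm{Id}$. As in the original proof, estimates lie in $(0,1)$. Remark 1 in Appendix A extends the theorem to the estimates $0$ and $1$.

▷ *Adversaries.* Let $(\mathsf X,\mathsf Y)\sim D$ take values in $\mathcal X\times\{-1,1\}$, with $\pi=\Pr[\mathsf Y=1]$. Let $P$ and $N$ be the laws of $\mathsf X$ given $\mathsf Y=1$ and $\mathsf Y=-1$. Fix nonempty sets $\mathcal H\subseteq\mathbb R^{\mathcal X}$ of classifiers and $\mathcal A\subseteq\mathcal X^{\mathcal X}$ of adversaries.

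**Definition 1.** The *adversarial loss* $\ell(\mathcal H,\mathcal A,D)$ is the left side of (1). The class $\mathcal H$ is *$\epsilon$-defeated* by $\mathcal A$ if $\ell(\mathcal H,\mathcal A,D)\ge(1-\epsilon)\ell^\circ$.

If the supremum in (1) is not measurable, its expectation may be read as either inner or outer. We use only monotonicity.

▷ *The distortion.* Let $m=\pi\underline L(1)+(1-\pi)\underline L(0)$ be the loss of a predictor that knows the label. The distortion of Cranko et al., written out, is

$$
\begin{aligned}
\beta_a&=\sup_{h\in\mathcal H}\Big\{\pi\,\mathbb E_P\big[g\circ h\circ a+2\underline L(1)\big]-(1-\pi)\,\mathbb E_N\big[g\circ h\circ a-2\underline L(0)\big]\Big\}\\
&=2m+\sup_{h\in\mathcal H}\mathbb E\big[\mathsf Y\cdot g\circ h\circ a(\mathsf X)\big].
\end{aligned}\tag{2}
$$

Their definition requires each $g\circ h\circ a$ to be integrable under $P$ and $N$, and we assume this throughout.

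## 4 Main result: the hardness theorem

**Theorem 2.** *For every proper loss $\ell$, every link $\psi$ and all $\mathcal H,\mathcal A,D$ as in Section 3,*

$$
\ell(\mathcal H,\mathcal A,D)\;\ge\; m+\Big(\ell^\circ-\frac12\inf_{a\in\mathcal A}\beta_a\Big)_+ .\tag{3}
$$

*In particular, (1) holds whenever $m\ge0$, and so for every nonnegative proper loss. Equality holds in (3) when $\mathcal H$ consists of the constant classifier $\psi(1/2)$.*

(Proof in Appendix A.) The criterion for defeating a learner follows at once.

**Corollary 3.** *If $m\ge0$ and $\beta_a\le2\epsilon\ell^\circ$ for some $a\in\mathcal A$ and $\epsilon\in[0,1]$, then $\mathcal H$ is $\epsilon$-defeated by $\mathcal A$.*

▷ *Relationship with the original statement.* Cranko et al. do not state the condition $m\ge0$, but it gives up no generality. If $m<0$, the equality case shows that (1) is false. For example, subtract $1$ from the log-loss. The constant estimate $1/2$ then has loss $\log 2-1<0$, while the right side of (1) is nonnegative.

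The condition is implicit in their setting. They follow Reid and Williamson (2010), whose losses are nonnegative, and the integral representation they use normalizes perfect predictions to have loss zero. The summand $m$ in (3) undoes that normalization. It vanishes for the log, square and Matsushita losses.

▷ *Relationship with integral probability metrics.* The supremum in (2) gives $P$ and $N$ equal weights only when $\pi=1/2$. Reading the same tangent at $\pi$ in place of $1/2$ gives equal weights for every prior.

**Proposition 4.** *Under the assumptions of Theorem 2,*

$$
\ell(\mathcal H,\mathcal A,D)\ge\underline L(\pi)-\pi(1-\pi)\inf_{a\in\mathcal A}\sup_{h\in\mathcal H}\big(\mathbb E_P[g\circ h\circ a]-\mathbb E_N[g\circ h\circ a]\big).
$$

(Proof in Appendix B.) When $\{g\circ h:h\in\mathcal H\}$ is closed under negation, this supremum is the IPM of that class between the images of $P$ and $N$ under $a$.

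## 5 Monge efficient adversaries

Fix a cost $d:\mathcal X\times\mathcal X\to\mathbb R$. Following Cranko et al., call $\mathcal A$ *$\delta$-Monge efficient* if some $a\in\mathcal A$ satisfies

$$
\inf_\mu\int d(a(x),a(x'))\,\mathrm d\mu(x,x')\le\delta,
$$

where $\mu$ ranges over the couplings of $P$ and $N$. Their Lipschitz condition, for a constant $K>0$, is

$$
\pi\, g(h(x))-(1-\pi)\,g(h(x'))\le K\,d(x,x')\qquad\text{for all }h\in\mathcal H,\ x,x'\in\mathcal X.\tag{4}
$$

For a canonical link and $\pi=1/2$, it says that $\mathcal H$ is $2K$-Lipschitz.

**Corollary 5.** *If (4) holds and $\mathcal A$ is $\delta$-Monge efficient, then $\ell(\mathcal H,\mathcal A,D)\ge\ell^\circ-K\delta/2$. Hence $\mathcal H$ is $\epsilon$-defeated when $\delta\le2\epsilon\ell^\circ/K$.*

(Proof in Appendix C.)

▷ *The constant.* Cranko et al. state this criterion with the threshold $(4\epsilon\ell^\circ-2m)/K$, which is twice ours when $m=0$. Their derivation expands $\beta_a$ as half of (2), and the larger threshold does not suffice.

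To see this, take the log-loss with its canonical link, so that $\ell^\circ=\log2$ and $m=0$. Let $\pi=1/2$, and let $P$ and $N$ be point masses at $\delta/2$ and $-\delta/2$ in $\mathbb R$. Take $d(x,x')=|x-x'|$, $\mathcal A=\{\mathrm{Id}\}$, $\mathcal H=\{x\mapsto2x\}$ and $K=1$. Then (4) holds, $\mathcal A$ is $\delta$-Monge efficient, and

$$
\ell(\mathcal H,\mathcal A,D)=\log(1+e^{-\delta})=\ell^\circ-\delta/2+O(\delta^2).
$$

For $\epsilon=1/2$, the value $\delta=2\log2$ meets the larger threshold, yet the loss is $\log(5/4)<\ell^\circ/2$. Letting $\delta\to0$ shows that the factor $1/2$ in Corollary 5 cannot be lowered. This correction does not affect (1).

## 6 Conclusion

The hardness theorem needs properness only to identify the difference of the two partial losses with $\underline L'$. The inequality itself is the definition of the Bayes risk at $1/2$. Weight functions, integral representations and convex conjugates can all be left out.

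## References

- A. N. Bhagoji, D. Cullina and P. Mittal. Lower bounds on adversarial robustness from optimal transport. *NeurIPS*, 2019.
- J. Birrell, P. Dupuis, M. A. Katsoulakis, Y. Pantazis and L. Rey-Bellet. $(f,\Gamma)$-divergences: interpolating between $f$-divergences and integral probability metrics. *JMLR* 23, 2022.
- Z. Cranko, A. K. Menon, R. Nock, C. S. Ong, Z. Shi and C. Walder. Monge blunts Bayes: hardness results for adversarial training. *ICML*, PMLR 97:1406–1415, 2019. arXiv:1806.02977.
- C. A. García Trillos and N. García Trillos. Lower bounds on adversarial robustness for multiclass classification with general loss functions. arXiv:2510.01969, 2025.
- A. Madry, A. Makelov, L. Schmidt, D. Tsipras and A. Vladu. Towards deep learning models resistant to adversarial attacks. *ICLR*, 2018.
- G. Patrini, F. Nielsen, R. Nock and M. Carioni. Loss factorization, weakly supervised learning and label noise robustness. *ICML*, 2016.
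- M. D. Reid and R. C. Williamson. Composite binary losses. *JMLR* 11:2387–2422, 2010.
- L. J. Savage. Elicitation of personal probabilities and expectations. *JASA* 66:783–801, 1971.
- E. H. Shuford, A. Albert and H. E. Massengill. Admissible probability measurement procedures. *Psychometrika* 31:125–145, 1966.
- B. K. Sriperumbudur, K. Fukumizu, A. Gretton, B. Schölkopf and G. R. G. Lanckriet. On integral probability metrics, $\phi$-divergences and binary classification. arXiv:0901.2698, 2009.

## Appendix

### A Proof of Theorem 2 and Corollary 3

Fix $c\in(0,1)$. The function $p\mapsto L(p,c)-\underline L(p)$ is nonnegative and, by properness, vanishes at $p=c$, so its derivative there is zero: $\ell(1,c)-\ell(-1,c)=\underline L'(c)$. Hence, for $y=\pm1$,

$$
\ell(y,c)=\underbrace{\frac{\ell(1,c)+\ell(-1,c)}2}_{=\,L(1/2,\,c)}+y\,\frac{\ell(1,c)-\ell(-1,c)}2\;\ge\;\ell^\circ+\frac y2\,\underline L'(c).\tag{5}
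$$

Given $h\in\mathcal H$ and $a\in\mathcal A$, put $y=\mathsf Y$ and $c=\psi^{-1}(h\circ a(\mathsf X))$ in (5). Taking expectations and using (2),

$$
\mathbb E\Big[\sup_{a'\in\mathcal A}\ell_\psi(\mathsf Y,h\circ a'(\mathsf X))\Big]\;\ge\;\ell^\circ-\frac12\,\mathbb E\big[\mathsf Y\cdot g\circ h\circ a(\mathsf X)\big]\;\ge\; m+\ell^\circ-\frac{\beta_a}2.\tag{6}
$$

The left side is also at least $m$, since $\ell(1,\cdot)\ge\underline L(1)$ and $\ell(-1,\cdot)\ge\underline L(0)$ by the definition of $\underline L$. As $h$ and $a$ were arbitrary, (3) follows.

If $\mathcal H=\{\psi(1/2)\}$, then $c=1/2$ always. So (5) and (6) are equalities, and therefore so is (3). Corollary 3 follows by substituting $\beta_a\le2\epsilon\ell^\circ$ and $m\ge0$ in (3). ∎

**Remark 1 (endpoint estimates).** The theorem remains true if $\psi^{-1}$ may take the value $0$ or $1$, provided $g$ is defined there, that is, the one-sided derivative of $\underline L$ is finite. Only the bound $\ell(y,c)\ge\ell^\circ+\frac y2\underline L'(c)$ needs checking, and by symmetry we take $c=1$. The function $\underline L$ is concave, being an infimum of affine functions. Thus

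$$
\ell(1,1)=\underline L(1)\ge\ell^\circ+\tfrac12\underline L'(1).
$$

For $p<1$, the inequality $\underline L(p)\le L(p,1)$ rearranges to $\ell(-1,1)\ge\underline L(1)-\frac{\underline L(1)-\underline L(p)}{1-p}$. Letting $p\uparrow1$ gives

$$
\ell(-1,1)\ge\underline L(1)-\underline L'(1)\ge\ell^\circ-\tfrac12\underline L'(1).
$$

**Remark 2 (nonsmooth losses).** If $\underline L$ is not differentiable, define $g(v)=\ell_\psi(-1,v)-\ell_\psi(1,v)$ for estimates in $(0,1)$. This agrees with the earlier definition wherever the derivative exists. The same proof then gives (3), with the differentiation step omitted.

### B Proof of Proposition 4

Let $t=(1+y)/2$. By Appendix A, the affine function $L(\cdot,c)$ has slope $\underline L'(c)$, so

$$
\ell(y,c)=L(t,c)=L(\pi,c)+(t-\pi)\underline L'(c)\ge\underline L(\pi)+(t-\pi)\underline L'(c).
$$

Average as in (6), using

$$
\mathbb E\Big[\Big(\frac{1+\mathsf Y}2-\pi\Big)f(\mathsf X)\Big]=\pi(1-\pi)\big(\mathbb E_P[f]-\mathbb E_N[f]\big)
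$$

with $f=g\circ h\circ a$. ∎

### C Proof of Corollary 5

Let $a$ witness Monge efficiency. Apply (4) at $(a(x),a(x'))$ and integrate against any coupling $\mu$ of $P$ and $N$. This gives

$$
\mathbb E\big[\mathsf Y\cdot g\circ h\circ a(\mathsf X)\big]\le K\int d(a(x),a(x'))\,\mathrm d\mu(x,x').
$$

Taking the infimum over $\mu$ and the supremum over $h$ yields $\beta_a\le2m+K\delta$. By (3), $\ell(\mathcal H,\mathcal A,D)\ge m+\ell^\circ-\beta_a/2\ge\ell^\circ-K\delta/2$. ∎
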